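\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\s}{\bm{\sigma}}
\newcommand{\x}{\bm{\xi}}
\newcommand{\e}{\bm{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Meff}{M_{\rm eff}}
\newcommand{\reff}{\rho_{\rm eff}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\begin{center}{\Large\bfseries
Attention without the denominator: a short proof of the\\ majority-rule law in the exponential Hopfield network
\par}\end{center}
\begin{center}
Claude\\
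Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
{\bfseries
An exponential Hopfield network that stores noisy examples can recover, in one softmax step, an archetype it has never seen. Alemanno expressed the resulting overlap as an error function of an attention entropy, through a chain of approximations for the softmax weights. We give a short proof that needs none of them. The update ignores the denominator of the softmax, and the numerator is a sum of independent terms whose moments factorize over the neurons. Its first two moments give the attention entropy, and Lyapunov's theorem gives the error function. At fixed load and dataset entropy the law holds uniformly in the temperature, up to and across the condensation edge. Below half that edge it also holds when the numbers of neurons, archetypes and examples grow together.\par}

\section{Introduction}

In Hebbian learning from examples \cite{Agliari2022,Alemanno2023}, a network of $N$ neurons receives $M$ corrupted copies of each of $K$ archetypes and has to reconstruct the originals. A majority vote over the copies reaches, for large $M$, the overlap $\erf(1/\sqrt{2\rho})$, where $\rho$ is the dataset entropy. Alemanno \cite{Alemanno2026} studied this task in the exponential Hopfield model \cite{Demircigil2017,Ramsauer2021}, whose update is a layer of attention with the examples as keys. The main result of that work, its Proposition 4, is that one update reaches the overlap $\erf(1/\sqrt{2\reff})$, with an explicit \emph{attention entropy} $\reff$.

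The derivation in \cite{Alemanno2026}, the only one we know, works with the normalized attention weights. These are dependent ratios of random sums, and four approximations are used to handle them: $(i)$ the logits are replaced by the Gaussian levels of a random energy model (REM) \cite{Derrida1981}; $(ii)$ the weight of the correct class is replaced by a ratio of averages; $(iii)$ the wrong classes are given equal weights; $(iv)$ the participation ratio of each class is replaced by its mean. The field is then taken to be Gaussian.

All four steps can be omitted. The sign of the field does not depend on the normalization, and without it the classes are exactly independent once the query is fixed. Every Boltzmann factor is a product over the neurons, so one Taylor expansion gives all the moments we need. The law then follows from a mean, a second moment and one use of the central limit theorem (Proposition \ref{prop:main}).

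The law is stated in \cite{Alemanno2026} as an approximation, valid when the field has many comparable terms and a small self-coupling. We make these two conditions quantitative and prove that the error tends to zero. In the limit adopted there, $N\to\infty$ at fixed load and fixed $\rho$ with $M\gg1$, we also remove both conditions (Proposition \ref{prop:load}). In general some restriction is unavoidable: a large participation ratio alone does not imply the law (Appendix \ref{app:sharp}).

Several ingredients come from earlier work. The formula itself and the one-site identity that isolates the self-coupling are due to \cite{Alemanno2026}. Unnormalized exponential fields are standard in the storage problem \cite{Demircigil2017,Albanese2025}. Sums of random exponentials are known to have Gaussian fluctuations up to half the freezing point of the REM, and not beyond \cite{Bovier2002,BenArous2005}. The relation between participation ratio and second moment is that of the effective sample size in importance sampling \cite{Agapiou2017}. Limit laws for attention over independent keys in fixed dimension are proved in \cite{Bruno2026}. Our proofs assume no result from these papers.

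\section{Setting}\label{sec:setting}

The network stores the examples without their labels, is prepared in a fresh example of the first archetype, and is updated once. The first three definitions recall the model and the formula of \cite{Alemanno2026}; the fourth specifies the limit.

\begin{definition}[Dataset]
The archetypes $\x^1,\dots,\x^K$ are uniform on $\{-1,+1\}^N$. The examples are $\eta^{\mu a}_j=\xi^\mu_j\chi^{\mu a}_j$, $a=1,\dots,M$, and the query is $\sigma_j=\xi^1_j\chi^{(0)}_j$. The signs $\chi^{\mu a}_j$ have mean $r\in(0,1]$, the signs $\chi^{(0)}_j$ have mean $q\in(0,1]$, and all the $\xi$'s and $\chi$'s are independent. The load is $\alpha:=K/N$ and the dataset entropy is $\rho:=(1-r^2)/(Mr^2)$.
\end{definition}

\begin{definition}[Dynamics]
At inverse temperature $\beta\ge0$, the field and the disorder-averaged one-step magnetization are
\begin{equation*}
h_i:=\frac{\sum_{\mu,a}\eta^{\mu a}_i\,e^{\beta\,\e^{\mu a}\cdot\s}}{\sum_{\mu,a}e^{\beta\,\e^{\mu a}\cdot\s}},
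\qquad m^{(1)}:=\frac1N\sum_{i=1}^N\E\sgn(\xi^1_ih_i).
\end{equation*}
\end{definition}

\begin{definition}[Attention entropy]\label{def:entropy}
Let $\tau:=\tanh\beta$, $x:=\beta\sqrt{N(1-r^2)}$ and $y:=\beta r\sqrt N$. With $z_a$ independent standard Gaussians, set
\begin{equation}
\ell:=e^{N\beta qr-y^2/2},\qquad W:=\frac{\ell}{\ell+K-1},\qquad
\Meff:=M\Phi_M(x):=\E\,\frac{\big(\sum_{a=1}^Me^{xz_a}\big)^2}{\sum_{a=1}^Me^{2xz_a}}.
\label{eq:stats}
\end{equation}
The attention entropy is $\reff:=\mathcal V/(rW+\tau q)^2$, where
\begin{equation*}
\mathcal V:=\frac{(1-r^2)W^2}{\Meff}+\frac{(1-W)^2}{K-1}\Big[r^2+\frac{1-r^2}{\Meff}\Big]+\tau^2(1-q^2).
\end{equation*}
\end{definition}

Here $W$ and $\Meff$ are deterministic numbers, namely those that \cite{Alemanno2026} inserts in the formula. We shall never need to compare them with the actual attention weights. It is convenient to write
\begin{equation}
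s^2:=r^2+\frac{1-r^2}{\Meff},\qquad
\R:=s\sqrt{W^2+\frac{(1-W)^2}{K-1}}=\frac{s\sqrt{\ell^2+K-1}}{\ell+K-1}.
\label{eq:R}
\end{equation}
Then $s^2\ge\max(r^2,1/\Meff)$ and
\begin{equation}
\reff=\frac{\R^2-r^2W^2+\tau^2(1-q^2)}{(rW+\tau q)^2}.
\label{eq:reff}
\end{equation}
Thus $\R$ is the predicted root mean square of the field without the self-coupling $\tau$.

\begin{definition}[Gaussian regime]\label{def:regime}
Let $N,K,M\to\infty$, with $r,q,\beta$ free to vary subject to $N\beta^3\to0$ and $q\ge\min(r,N^{-1/3})$. Call a sequence $\hat q$ \emph{typical} if $\hat q-q=O(\sqrt{(1-q^2)/N})$. The parameters are in the Gaussian regime if:
\begin{itemize}\setlength\itemsep{1pt}
\item[(a)] \emph{(many comparable terms)} $\limsup x^2/\ln M<1/2$;
\item[(b)] \emph{(small self-coupling)} $\tau/\R\to0$, also when $q$ is replaced in $\ell$ by any typical $\hat q$.
\end{itemize}
\end{definition}

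The condition on $q$ allows $q=r$ and every fixed $q$. The condition $N\beta^3\to0$ is what permits the exponent of $\ell$ to stop at second order. It follows from (a), whatever $K$, if $r$ stays away from one and $\ln M=o(N^{1/3})$. Condition (a) places $\beta$ below half the condensation edge $\beta_{\rm hi}:=\sqrt{2\ln M/[N(1-r^2)]}$. Under (a) we fix $p\in(2,4]$ so close to $2$ that, for some $c>0$ and all large $M$,
\begin{equation}
\delta:=\big(e^{px^2}/M\big)^{p/2-1}\le M^{-c}.
\label{eq:delta}
\end{equation}

\section{Signal-to-noise analysis}\label{sec:snr}

We use two classical facts about independent centred variables $Y_k$ and an exponent $p>2$. Lyapunov's theorem \cite{Billingsley} says that if $\sum_k\E Y_k^2\to v\ge0$ and $\sum_k\E|Y_k|^p\to0$ along a triangular array, then $\sum_kY_k$ converges in law to $\mathcal N(0,v)$. Rosenthal's inequality \cite{Rosenthal1970} says that $\E|\sum_kY_k|^p\le C_p[\sum_k\E|Y_k|^p+(\sum_k\E Y_k^2)^{p/2}]$. We write $A\sim B$ for $A/B\to1$.

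Multiplying all vectors entrywise by $\x^1$, we may assume $\x^1=(1,\dots,1)$. Fix a neuron $i$ and put
\begin{equation*}
L_\mu:=\prod_{j\ne i}(1+r\tau\xi^\mu_j\sigma_j),\qquad
u_{\mu a}:=\prod_{j\ne i}\frac{1+\tau\eta^{\mu a}_j\sigma_j}{1+r\tau\xi^\mu_j\sigma_j},\qquad
S_\mu:=\frac1M\sum_{a=1}^Mu_{\mu a}\chi^{\mu a}_i.
\end{equation*}
Since $e^{\pm\beta}=(1\pm\tau)\cosh\beta$, we have $\eta^{\mu a}_ie^{\beta\e^{\mu a}\cdot\s}=(\cosh\beta)^NL_\mu u_{\mu a}(\eta^{\mu a}_i+\tau\sigma_i)$. Hence $h_i$ is a positive multiple of
\begin{equation}
F:=X+\tau\sigma_iZ,\qquad X:=\sum_{\mu=1}^K\xi^\mu_iL_\mu S_\mu,\qquad Z:=\frac1M\sum_{\mu,a}L_\mu u_{\mu a},
\label{eq:F}
\end{equation}
and $m^{(1)}=\E\sgn F$ exactly. Given the query, $L_1$ is a constant and $X$ is a sum of $M+K-1$ independent terms: one for each example of the correct class and one for each wrong class. The first lemma gives their moments. The second serves only to express the answer through $\Phi_M$.

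\begin{lemma}[product moments]\label{lem:moments}
Let $N\beta^3\to0$, condition on a query of overlap $\hat q:=N^{-1}\sum_j\sigma_j$, and fix a real $k\ge1$. Uniformly in the query and in $\x^\mu$,
\begin{equation*}
\E[u_{\mu a}^k\,|\,\x^\mu]\sim e^{k(k-1)x^2/2},\qquad
\E L_\mu^k\sim e^{k(k-1)y^2/2}\ \ (\mu>1),\qquad
L_1\sim e^{N\beta\hat qr-y^2/2}.
\end{equation*}
For $k=1$ both averages equal one.
\end{lemma}
\begin{proof}
Both $u_{\mu a}$, given $\x^\mu$, and $L_\mu$, for $\mu>1$, are products of independent factors $1+\epsilon_j$ with $\E\epsilon_j=0$ and $\epsilon_j=O(\beta)$. Up to $O(\beta^3)$, the variance of $\epsilon_j$ is $\beta^2(1-r^2)$ in the first case and $\beta^2r^2$ in the second. Now multiply
\begin{equation*}
\E(1+\epsilon_j)^k=\exp\big[\tfrac12k(k-1)\E\epsilon_j^2+O(\beta^3)\big]
\end{equation*}
over $j$. For $L_1$, sum $\ln(1+r\tau\sigma_j)=\beta r\sigma_j-\beta^2r^2/2+O(\beta^3)$.
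\end{proof}

\begin{lemma}[value of $\Phi_M$]\label{lem:phi}
If $M\to\infty$ and (a) holds, then $\Phi_M(x)\sim e^{-x^2}$. In particular $\Meff\to\infty$.
\end{lemma}
\begin{proof}
The variables $A_k:=M^{-1}\sum_ae^{kxz_a-k^2x^2/2}$ have mean one, and $e^{x^2}\Phi_M=\E[A_1^2/A_2]$. Cauchy--Schwarz gives both $\E[A_1^2/A_2]\ge1$ and $A_1^2/A_2\le e^{x^2}$. So, for $0<\varepsilon<1$,
\begin{equation*}
1\le e^{x^2}\Phi_M\le\frac{1+e^{x^2}/M}{1-\varepsilon}+e^{x^2}\,\Pb(A_2\le1-\varepsilon).
\end{equation*}
From $e^{-v}\le1-v+v^{p/2}$, valid for $v\ge0$, we get $\E e^{-tA_2}\le\exp(-t+t^{p/2}\delta)$. With $t=\ln^2M$, Markov's inequality bounds the last probability by $\exp[-\varepsilon\ln^2M+o(1)]=o(e^{-x^2})$.
\end{proof}

\begin{proposition}[one attention step]\label{prop:main}
In the Gaussian regime,
\begin{equation}
m^{(1)}=\erf\!\left(\frac1{\sqrt{2\reff}}\right)+o(1).
\label{eq:main}
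\end{equation}
\end{proposition}
\begin{proof}
By Chebyshev's inequality we may condition on an arbitrary sequence of queries with typical overlap $\hat q$. Passing to a subsequence, we may assume that
\begin{equation}
\frac{rW}{\R}=\frac{r\ell}{s\sqrt{\ell^2+K-1}}\longrightarrow\kappa\in[0,1],
\label{eq:kappa}
\end{equation}
and that $y$ either tends to zero or stays away from it. By \eqref{eq:reff} and (b), $\reff\to(1-\kappa^2)/\kappa^2$ in $[0,\infty]$. Put $Q:=s\sqrt{L_1^2+K-1}$. It suffices to show that $F/Q$ converges in law to $\mathcal N(\kappa,1-\kappa^2)$, which has no atom at zero. By Lemma \ref{lem:moments}, \eqref{eq:R} and (b), $\tau\E Z/Q=\tau(L_1+K-1)/Q\to0$, so we may replace $F$ by $X$.

\emph{Signal and noise.} Given $\x^\mu$, the vote $S_\mu$ has mean $r$ and second moment $r^2+(\E u_{\mu a}^2-r^2)/M$. This is $\sim s^2$, because $\E u_{\mu a}^2/M\sim1/\Meff\to0$ by the two lemmas. For $\mu>1$, $\xi^\mu_i$ is a fair sign independent of $L_\mu S_\mu$. Therefore
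\begin{equation}
\E X=rL_1,\qquad \E X^2\sim s^2\big[L_1^2+(K-1)e^{y^2}\big].
\label{eq:two}
\end{equation}
If $y\to0$, then $L_1\sim\ell$, so $\E X/Q\to\kappa$ and $\E X^2/Q^2\to1$.

If $y$ stays away from zero, the wrong classes are negligible. Indeed $\beta\sqrt N=o(N^{1/6})$ gives $y\ll N^{1/6}$ and $r\gg N^{-1/6}$, hence $q\sqrt N\ge N^{1/6}$ and
\begin{equation*}
\ln\ell=y\,(q\sqrt N-y/2)\gg y^2+\ln N.
\end{equation*}
Thus $e^{y^2}$, $L_1/\ell$ and $1/\tau$ are all $\ell^{o(1)}$. By (b), $\tau\le\R\le\ell/(K-1)+(K-1)^{-1/2}$, which forces $K\le\ell^{1+o(1)}$. The terms with $K-1$ then disappear from \eqref{eq:kappa}, \eqref{eq:two} and $Q$. The same two limits follow, and we may delete the wrong classes from $X$.

\emph{Gaussian limit.} Given $\x^\mu$, the bound $s^2\ge1/\Meff$ and the two lemmas yield
\begin{equation}
\sum_{a=1}^M\E\Big|\frac{u_{\mu a}\chi^{\mu a}_i-r}{Ms}\Big|^p\le2^pM^{1-p}\Meff^{p/2}\,\E u_{\mu 1}^p=O(\delta).
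\label{eq:lyap}
\end{equation}
As $L_1/Q\le1/s$, the $M$ centred terms of the correct class contribute $O(\delta)$ to the Lyapunov sum of $X/Q$. By Rosenthal's inequality, \eqref{eq:lyap} also gives $\E[|S_\mu|^p\,|\,\x^\mu]=O(s^p)$. So, when $y\to0$, the wrong classes contribute $O(Ks^p/Q^p)=O(K^{1-p/2})$. Both contributions vanish, and Lyapunov's theorem applies.
\end{proof}

This establishes the law under its two hypotheses. At fixed load the second hypothesis is automatic. At fixed $\rho$ the first can be dropped as well, because both sides of \eqref{eq:main} tend to zero where it fails.

\begin{proposition}[fixed load]\label{prop:load}
Fix $\alpha,\rho,B>0$, and let $q$ be fixed or equal to $r$. Then
\begin{equation*}
\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \sup_{0\le\beta\le B\beta_{\rm hi}}\Big|m^{(1)}-\erf\big(1/\sqrt{2\reff}\big)\Big|=0.
\end{equation*}
\end{proposition}
\begin{proof}
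At fixed $M$, the numbers $r,q$ are constant and $\beta=O(N^{-1/2})$. Also $\R\ge r\max(W,K^{-1/2})$. For $\beta\le N^{-3/4}$ we have $\tau\sqrt K\to0$, and for larger $\beta$ we have $W\to1$. Thus $\tau/\R\to0$, uniformly in $\beta$ and in $\hat q\ge q/2$.

Suppose the claim fails. For infinitely many $M$ there is then a sequence $(N,\beta)$, $N\to\infty$, along which the error exceeds a fixed constant and $x$ tends to a limit $x_M$. If $(x_M)$ has a bounded subsequence, taking $N$ large enough for each $M$ contradicts Proposition \ref{prop:main}. So $x_M\to\infty$.

At fixed $M$ and $x\to x_M>0$, $\ln L_1$ is of order $\sqrt N$ for typical queries, so $\E|F/L_1-S_1|\to0$. In the notation of Lemma \ref{lem:moments}, $\ln u_{1a}=\sum_j(\epsilon_j-\epsilon_j^2/2)+o(1)$ converges in law to $x_Mz_a-x_M^2/2$, independently for different $a$. Writing $x$ for $x_M$ and $\chi_a$ for $\chi^{1a}_i$, we obtain
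\begin{equation}
m^{(1)}\longrightarrow\E\sgn\sum_{a=1}^Me^{xz_a}\chi_a,\qquad \reff\longrightarrow\frac{\rho}{\Phi_M(x)}\qquad(N\to\infty).
\label{eq:finiteM}
\end{equation}
By convexity of $x\mapsto\ln\sum_ae^{xz_a}$, $\Phi_M$ is non-increasing. Lemma \ref{lem:phi} at large fixed arguments then gives $\Phi_M(x_M)\to0$, so the error function tends to zero.

For the average in \eqref{eq:finiteM}, condition on the $\chi_a$. Let $n$ of them be in the minority and $n+d$ in the majority; note that $\E d^2\le M+M^2r^2=O(M)$. Sum $e^{xz_a}$ over $n$ majority indices, over the minority and over the remaining $d$ indices, and call the results $U$, $U'$ and $U''$. The majority wins when $\ln(U/U')+\ln(1+U''/U)>0$. By exchangeability $U''/(U+U'')$ has mean $d/(n+d)$, so the second logarithm is $O(M^{-1/2})$ in probability. The first is symmetric and has density at most $\sqrt M/x$: the empirical mean $\bar z\sim\mathcal N(0,1/n)$ of the levels in $U$ is independent of $\ln(U/U')-x\bar z$. As $x\to\infty$, the second logarithm therefore changes the sign with vanishing probability. The average tends to zero too, a contradiction.
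\end{proof}

Moving all the levels together, as in the last step, is a known way to bound fluctuations from below; see \cite{Chatterjee2019}. The phase diagram of \cite{Alemanno2026} at fixed load now follows by substitution.

\begin{corollary}[three regimes and the window]\label{cor:regimes}
Fix $\alpha,\rho>0$, let $q=r$, and put $\beta_{\rm lo}:=\ln[(K-1)(1+\rho)/\rho]/(2Nr^2)$. Suppose that, for every $M$, $x\to x_0<\infty$ and $2Nr^2(\beta-\beta_{\rm lo})\to t\in[-\infty,\infty]$ as $N\to\infty$. Letting $N\to\infty$ and then $M\to\infty$,
\begin{equation}
m^{(1)}\longrightarrow\erf\!\left(\frac1{\sqrt{2\rho\,(e^{x_0^2}+e^{-t})}}\right).
\label{eq:profile}
\end{equation}
The three regimes are:
\begin{itemize}\setlength\itemsep{1pt}
\item[(i)] \emph{Crosstalk}: for $t=-\infty$, $m^{(1)}\to0$.
\item[(ii)] \emph{Prototype}: for $t=+\infty$ and $x_0=0$, $m^{(1)}\to\erf(1/\sqrt{2\rho})$ at every load.
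\item[(iii)] \emph{Memorization}: at fixed $M$, letting $N\to\infty$ and then $x_0\to\infty$, each neuron copies the example of class $1$ closest to the query with probability tending to one, and $m^{(1)}\to r$.
\end{itemize}
\end{corollary}
\begin{proof}
Since $\tau/\R\to0$, $\reff$ has the same limit as $\rho/\Phi_M+(1+\rho/\Phi_M)(K-1)/\ell^2$, where
\begin{equation*}
\frac{K-1}{\ell^2}=\frac{\rho}{1+\rho}\,e^{-2Nr^2(\beta-\beta_{\rm lo})+y^2}.
\end{equation*}
Here $y$ is bounded, and $x,y\to0$ if $t<\infty$. Hence $\reff\to\rho/\Phi_M(x_0)+\rho e^{-t}$, and \eqref{eq:profile} follows from Lemma \ref{lem:phi} and Proposition \ref{prop:load}. For (iii), the sum in \eqref{eq:finiteM} is dominated, as $x\to\infty$, by the term with the largest $z_a$, which is that of the closest example.
\end{proof}

\begin{remark}[self-coupling of any size]
If $\rho$ stays away from zero, the proof of Proposition \ref{prop:main} also gives the answer without (b). In that case $y^2=x^2/(\rho M)\to0$ and $\kappa<1$, and the convergence of $X/Q$ did not use (b). Lemma \ref{lem:moments} gives $\operatorname{Var}Z=o(L_1^2+K)$, so $Z/\E Z\to1$ in probability. Averaging \eqref{eq:F} over $\sigma_i$,
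\begin{equation*}
m^{(1)}=\sum_\pm\frac{1\pm q}{2}\erf\!\left(\frac{rW\pm\tau}{\sqrt{2(\R^2-r^2W^2)}}\right)+o(1),
\end{equation*}
which is the refinement proposed in Remark 3 of \cite{Alemanno2026}.
\end{remark}

\begin{remark}[fixed quality]
One may fix the load and $r<1$, instead of $\rho$, and again let $M\to\infty$ after $N\to\infty$. Bounded $x$ is covered by Proposition \ref{prop:main} as above, and \eqref{eq:finiteM} holds for any fixed $M,r,q$ and $x>0$. Let $\widehat M$ be the random ratio averaged in \eqref{eq:stats}. Given the $z_a$, Chebyshev's inequality bounds the probability of a wrong vote by $1/(r^2\widehat M)$. So whenever $\widehat M\to\infty$ in probability, both sides of \eqref{eq:main} tend to one, and the law holds without (a).
\end{remark}

\section{Conclusions and outlook}

The attention entropy is the noise-to-signal ratio of the numerator of the softmax, read off from the two moments \eqref{eq:two}.

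\paragraph{For the derivation.} The annealed weight $W$ comes from the first moments of the Boltzmann factors, and the number of pooled examples $\Meff\sim Me^{-x^2}$ from their second moment. Neither has to be obtained as a statistic of the normalized weights. The factor $e^{y^2}$ in \eqref{eq:two} was noticed in \cite{Alemanno2026} and found numerically to have little effect. The proof shows why: either it tends to one or the crosstalk it multiplies is negligible.

\paragraph{For the range of validity.} Our statements are asymptotic, and do not quantify the accuracy of the formula at the small values of $M$ simulated in \cite{Alemanno2026}. Between $\beta_{\rm hi}/2$ and $\beta_{\rm hi}$ the law survives at fixed $\rho$ and at fixed $r$ because both sides saturate, at zero and at one respectively. For qualities in between it can fail, and we expect the stable laws of \cite{Bovier2002,BenArous2005} to replace the error function.

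\appendix
\section{Sharpness of condition (a)}\label{app:sharp}

This appendix is not used above. It shows that the constant $1/2$ in (a) cannot be increased, although $\Meff\to\infty$ beyond it. We take $N\to\infty$ first, at fixed load, so that (b) and \eqref{eq:finiteM} hold.

Let $x=\gamma\sqrt{2\ln M}$ with $1/2<\gamma<1$. Define $b$ by $\Pb(z_1>b)=1/M$, and put $v_a:=e^{x(z_a-b)}$ and $A:=M\E v_1=M^{(1-\gamma)^2+o(1)}$. The Gaussian density $\varphi$ satisfies $M\varphi(b)\sim b\sim\sqrt{2\ln M}$ and $\varphi(b+w)\le\varphi(b)e^{-bw}$. Hence
\begin{equation*}
M\,\E[v_1;v_1>1]\le\frac{M\varphi(b)}{b-x}=O(1),\qquad M\,\E[v_1^2;v_1\le1]\le\frac{M\varphi(b)}{2x-b}=O(1).
\end{equation*}
Splitting the terms at $v_a=1$, we find a constant $C=C(\gamma)$ such that, for every $r$,
\begin{equation*}
\E\Big|\sum_a(v_a\chi_a-r\E v_a)\Big|\le C,\qquad \E\Big(\sum_av_a^2\Big)^{1/2}\le C,
\end{equation*}
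also when one term is omitted. Use the first bound with $r=1$. For large $M$, with probability at least $1/4$ we have $\sum_av_a\ge A/2$ and $\sum_av_a^2\le4C^2$. Thus $\Meff\ge A^2/(64C^2)\to\infty$. Now take $r=t/A$ with $t$ fixed. Then $\reff\le64C^2/t^2$, and
\begin{equation*}
1-\erf\big(1/\sqrt{2\reff}\big)\le e^{-t^2/(128C^2)}.
\end{equation*}

On the other hand, the vote is wrong if, for some $a$, we have $v_a>2t$, $\chi_a=-1$, and the other terms sum to at most $2t$. Since $M\,\Pb(v_1>2t)\to\lambda:=(2t)^{-1/\gamma}$, Bonferroni's inequality gives this event a probability of at least
\begin{equation*}
\tfrac12\lambda\,(1-C/t)-\tfrac12\lambda^2-o(1).
\end{equation*}
For large $t$ it follows that $\liminf_M(1-m^{(1)})\ge\lambda/2>e^{-t^2/(128C^2)}$, so \eqref{eq:main} fails.

\end{document}
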